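# The critical dimension for Gaussian approximation under polynomial strong mixing, with an application to kernel conditional quantiles for left-truncated data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider $n$ terms of a centered stationary sequence in $[-1,1]^m$ with strong mixing coefficients $O(k^{-\nu})$, $\nu>1$, whose coordinate sums have variances of order $n$. We prove that the critical dimension for the central limit theorem over rectangles is $m=n^{2\nu}$, up to logarithmic factors. Below it, the theorem holds whatever the dependence between coordinates. Above it, the approximation error can tend to one. For $m=\lfloor n^D\rfloor$, the worst-case size of the largest standardized coordinate is asymptotically $(2\kappa\log n)^{1/2}$, where $\kappa=\max_{i\ge0}2^i(D-i\nu)$. As an application, under regularity and bandwidth conditions and for $\nu>2$, the maximal error of a growing family of kernel conditional quantile estimators for left-truncated data has asymptotically the same law as under independence.

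**Keywords and phrases:** Gaussian approximation · High dimension · Kernel estimator · Quantile function · Strong mixing · Truncated data.

**Mathematics Subject Classification (2020):** 60F05 · 60G10 · 62G20.

## 1. Introduction

Let $\mathcal Y$ be a response which is recorded, with a covariate $\mathcal X$, only when it is at least as large as a truncating variable $\mathcal T$. Ould-Saïd, Yahia and Necir [14] obtained a uniform convergence rate for a kernel estimator of the conditional quantile of $\mathcal Y$ when the records have mixing coefficients $O(k^{-\nu})$. They replace the supremum by a maximum over polynomially many points and apply the Fuk–Nagaev inequality [15] at each point. The mixing exponent must then pay for the number of points. This leads to the condition $\nu>5+1/\beta$, where $\beta$ is the Hölder exponent of the kernel. Similar trade-offs appear in Hansen [11], Andrews and Pollard [1] and Mohr [13]. For geometric mixing, see [17].

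A confidence band requires the law of such a maximum, and not only its order. How many points can a given mixing exponent pay for?

For independent vectors in $\mathbb R^m$, Chernozhukov, Chetverikov and Kato [5, 6] proved Gaussian approximation with $\log m$ as large as a power of $n$. Coupling extends this to absolutely regular sequences, including those with polynomial rates [7]. Physical dependence is treated by Zhang and Wu [16] and in [18], and martingales by Belloni and Oliveira [2]. The closest work is that of Chang, Chen and Wu [4], whose strong mixing result assumes coefficients of order $\exp(-ck^{\gamma})$. Under a polynomial rate, the Fuk–Nagaev inequality and a union bound give the Gaussian order of the maximum only for $m$ up to about $n^{(\nu-1)/2}$.

We show that, for bounded vectors with nondegenerate variances, the answer is $n^{2\nu}$ up to logarithmic factors. We also determine exactly how large the maximum can be in every polynomial dimension. Past the threshold, even the Gaussian Bonferroni bound can fail with probability tending to one.

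**Definition 1.1** *For $\sigma$-fields $\mathcal A,\mathcal B$, let $\alpha(\mathcal A,\mathcal B)$ be the supremum of $|\mathbf P(E\cap E')-\mathbf P(E)\mathbf P(E')|$ over $E\in\mathcal A$, $E'\in\mathcal B$. The strong mixing coefficients of $(Z_i)$ are*
$$\alpha(k)=\sup_t\alpha\big(\sigma(Z_i,i\le t),\,\sigma(Z_i,i\ge t+k)\big).$$

Section 2 defines the statistics and Section 3 states the theorems. Section 4 returns to truncated data. All proofs are in Section 5.

## 2. Definition of the statistics

Throughout, $n\ge3$ and $L=\log n$. The positive constants $C,c$ may change from line to line. The norms $|\cdot|_1$ and $|\cdot|_\infty$ of vectors and arrays are taken entrywise.

Let $Z_1,\dots,Z_n$ be centered vectors in $\mathbb R^m$, whose law may depend on $n$. Put
$$S_n=\sum_{i=1}^nZ_i,\qquad \Sigma=\operatorname{Cov}(S_n/\sqrt n),\qquad s_j^2=\Sigma_{jj},$$
and let $\Gamma\sim N(0,\Sigma)$. We study
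$$\Delta_n=\sup_R\big|\mathbf P(S_n/\sqrt n\in R)-\mathbf P(\Gamma\in R)\big|,\qquad \mathcal M_n=\max_{j\le m}\frac{|S_{nj}|}{s_j\sqrt n},$$
where $R$ runs over all products of closed intervals.

## 3. Assumptions and main results

Fix $\nu>1$, $A\ge2$ and $0\le b<\frac12-\frac1{\nu+1}$.

(M) $\alpha(k)\le Ak^{-\nu}$ for all $k\ge1$.

(B) $|Z_i|_\infty\le An^b$ for all $i$.

(V1) $\operatorname{Var}(\sum_{i\in I}Z_{ij})\le A|I|$ for all $j$ and all intervals $I\subset\{1,\dots,n\}$.

(V2) $s_j^2\ge1/A$ for all $j$.

Let $\mathcal S_n(m)$ be the class of centered, strictly stationary sequences in $[-1,1]^m$ satisfying (M) and (V2).

**Remark 3.1** On $\mathcal S_n(m)$, the lag-$k$ covariances are at most $4Ak^{-\nu}$ in absolute value. Hence (V1) holds with a larger constant, and $\operatorname{Var}(S_{kj})/k$ converges as $k\to\infty$, uniformly over $j$ and the class. Also, (B) holds with $b=0$.

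The first theorem does not require stationarity.

**Theorem 3.1** *Under (M), (B), (V1) and (V2),*
$$\Delta_n\le C(\log n)^{3/2}\Big(\frac1n+\frac m{n^{2\nu}}\Big)^{c},$$
*where $c>0$ depends only on $(\nu,b)$ and $C$ only on $(\nu,b,A)$. In particular, $\Delta_n\to0$ if $m\le n^{2\nu}(\log n)^{-2/c}$.*

**Theorem 3.2** *Suppose that $n^{2\nu}(\log n)^5\le m\le n^D$ for a fixed $D$. There are sequences in $\mathcal S_n(m)$, with values in $\{-1,1\}^m$ and iid coordinate processes, such that*
$$\mathbf P\big(\mathcal M_n>\sqrt{2\log m}\big)\to1\qquad\text{and}\qquad\Delta_n\to1 .$$

By repeating coordinates, $\Delta_n\to1$ is also possible in every larger dimension. To measure the failure, define
$$\kappa(D)=\max_{i=0,1,2,\dots}2^i(D-i\nu).$$

**Theorem 3.3** *Let $D>0$ and $m=\lfloor n^D\rfloor$. Then*
$$\sup_{\mathcal S_n(m)}\mathbf P\big(\mathcal M_n>\sqrt{2y\log n}\big)\longrightarrow\begin{cases}0&\text{if }y>\kappa(D),\\ 1&\text{if }0<y<\kappa(D).\end{cases}$$

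**Remark 3.2** We have $\kappa(D)=D$, the value for independent Gaussian coordinates, exactly when $D\le2\nu$. The slope of $\kappa$ doubles at each of $2\nu,3\nu,4\nu,\dots$ We have not optimized $c$ in Theorem 3.1, and we do not determine the power of $\log n$ at the threshold.

## 4. Application to conditional quantiles

Let $\mathcal X=(\mathcal X^1,\dots,\mathcal X^d)$, where $d$ may grow with $n$. Let $\mathcal T$ be independent of $(\mathcal X,\mathcal Y)$. The distribution functions (df) $F$ of $\mathcal Y$ and $G$ of $\mathcal T$ are fixed and continuous, with support endpoints $a_F,b_F$ and $a_G,b_G$. Put $\mu=\mathbf P(\mathcal Y\ge\mathcal T)$. We observe a strictly stationary sequence $(X_i,Y_i,T_i)$ whose marginal law is that of $(\mathcal X,\mathcal Y,\mathcal T)$ given $\mathcal Y\ge\mathcal T$.

The Lynden-Bell estimator of $G$ is
$$G_n(y)=\prod_{i:\,T_i>y}\Big(1-\frac1{n\mathcal C_n(T_i)}\Big),\qquad \mathcal C_n(y)=\frac1n\sum_{i=1}^n\mathbf 1_{\{T_i\le y\le Y_i\}}.$$
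For the $l$-th covariate, the conditional df estimator studied in [14] is
$$F^l_n(y|x)=\frac{\sum_iG_n(Y_i)^{-1}K\big(\frac{x-X_i^l}h\big)H\big(\frac{y-Y_i}h\big)}{\sum_iG_n(Y_i)^{-1}K\big(\frac{x-X_i^l}h\big)},$$
with sums restricted to $G_n(Y_i)\neq0$. Fix $p\in(0,1)$ and a compact interval $\Omega$. Let $q^l_n(x)$ be the $p$-quantile of $F_n^l(\cdot|x)$, and $q^l(x)$ that of $\mathcal Y$ given $\mathcal X^l=x$. Let $f_l$ be the density of $(\mathcal X^l,\mathcal Y)$. The bounds below are uniform in $n$ and in all indices.

(T) The observed triples satisfy (M) with $\nu>2$. Moreover, $a_G<a_F$ and $b_G<b_F$.

(K) $K$ is a symmetric, compactly supported density, Hölder continuous with some exponent $\beta>0$. $H$ is the df of a bounded, symmetric, compactly supported density.

(D1) The functions $\int_{-\infty}^yf_l(x,u)\,du$ and $\int f_l(x,u)\,du$ are $\mathcal C^2$ and are bounded together with their derivatives of order at most two. Also, $f_l(x,q^l(x))\ge c$ on $\Omega$.

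(D2) The pairs $(X_1^l,X_i^{l'})$, $i\ge2$, have bounded densities.

(H) $h=n^{-\gamma}$ and $d\le n^D$, where $\frac15<\gamma<\frac{\nu-1}{\nu+1}$ and $D+\gamma<2\nu$.

**Corollary 4.1** *Let $\mathcal D_n=\sqrt{nh}\,\max_{l\le d}\sup_{x\in\Omega}|q_n^l(x)-q^l(x)|$. Let $\mathcal D_n^\circ$ be the same statistic for $n$ independent triples with the same marginal law. Under (T), (K), (D1), (D2) and (H),*
$$\sup_t|\mathbf P(\mathcal D_n\le t)-\mathbf P(\mathcal D^\circ_n\le t)|\to0 .$$

Thus the critical values for independent data remain asymptotically valid, simultaneously for all $d$ curves. No relation between $\nu$ and $\beta$ is needed.

## 5. Proofs

We first recall a covariance inequality of Dehling and Philipp [8].

**Lemma 5.1** *Let $U,V$ be Hilbert-valued variables, measurable for $\mathcal A,\mathcal B$ respectively, with norms at most $u,v$. Then*
$$|\mathbf E\langle U,V\rangle-\langle\mathbf EU,\mathbf EV\rangle|\le10\,uv\,\alpha(\mathcal A,\mathcal B).$$

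For real variables the constant $4$ suffices. Consequently $\mathbf E|\mathbf E[V|\mathcal A]-\mathbf EV|\le4v\,\alpha(\mathcal A,\mathcal B)$.

Part (i) of the next lemma is a version of Rio's inequality [15, Chapter 6]. Part (ii) applies the first-passage argument of Hoffmann-Jørgensen [12] to the number of large coordinates.

**Lemma 5.2** *Let $W_1,\dots,W_N$ be centered vectors in $[-B,B]^m$ with mixing coefficients $\alpha(\cdot)$, and suppose that $\operatorname{Var}(\sum_{i\in I}W_{ij})\le v|I|$ for all $j$ and all intervals $I$. Put $R_j=\max_I|\sum_{i\in I}W_{ij}|$. For $z\ge1$ and an integer $k\ge1$, let*
$$x=C_0(\sqrt{vNz}+kBz),\qquad\theta=C_0\big(e^{-z}+Nk^{-1}\alpha(k)\big),$$
*where $C_0$ is a large absolute constant. Then:*

*(i) $\mathbf P(R_j>x)\le\theta$ for each $j$.*

*(ii) If $J$ is a positive integer and $m\theta^{J/2}<1$, then $\mathbf P(\max_jR_j>4^Jx)\le J\sqrt\theta$.*

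**Proof.** We may assume $k<N$. Cut the indices into $\bar N\le2N/k$ consecutive blocks of length $k$, the last possibly shorter. Let $\mathcal F_l$ be generated by the first $l$ blocks, and trivial for $l\le0$.

(i) Let $U_l$ be the block sums of coordinate $j$. By the scalar covariance inequality and Markov's inequality, outside an event of probability at most $8\bar N\alpha(k)$,
$$\sum_l|\mathbf E[U_l|\mathcal F_{l-2}]|\le kB,\qquad\sum_l\mathbf E[U_l^2|\mathcal F_{l-2}]\le V:=vN+k^2B^2 .$$
For each parity of $l$, the variables $U_l-\mathbf E[U_l|\mathcal F_{l-2}]$ are martingale differences bounded by $2kB$. By Freedman's inequality [10], such a martingale reaches absolute value $t$ with predictable variance at most $V$ with probability at most $2\exp\{-t^2/(2V+4kBt)\}$. Incomplete blocks add at most $2kB$ to an interval sum. Hence
$$\mathbf P(R_j>x)\le\pi:=4e^{-z}+8\bar N\alpha(k),\qquad\text{and}\qquad\pi+10\bar N\alpha(k)\le\theta .$$

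(ii) For $y\ge x$, let $\mathcal N(y)=\#\{j:R_j>y\}$. Let $A_l$ be the set of $j$ for which an interval sum exceeding $y$ in absolute value occurs within the first $l$ blocks, but not within the first $l-1$. Let $B_l$ be the set of $j$ for which such a sum occurs entirely after block $l+1$.

Blocks $l$ and $l+1$ contribute at most $2kB\le2y$ to any sum. So $j\in A_l$ and $R_j>4y$ imply $j\in B_l$, and $\mathcal N(4y)\le\sum_l|A_l\cap B_l|$.

For $u>0$, define vectors in $\mathbb R^m$ by
$$U_l=\mathbf 1_{A_l}\mathbf 1_{\{|A_1|+\dots+|A_l|\le u\}},\qquad V_l=\mathbf 1_{B_l}\mathbf 1_{\{|B_l|\le u\}}.$$
Their Euclidean norms are at most $\sqrt u$. Also, $\sum_l|U_l|_1\le u$ and $|\mathbf EV_l|_\infty\le\pi$. On $\{\mathcal N(y)\le u\}$ they equal $\mathbf 1_{A_l}$ and $\mathbf 1_{B_l}$. Lemma 5.1 gives
$$\mathbf E\big[\mathcal N(4y)\mathbf 1_{\{\mathcal N(y)\le u\}}\big]\le\sum_l\mathbf E\langle U_l,V_l\rangle\le u\pi+10\bar Nu\,\alpha(k)\le u\theta .$$
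With $u_i=m\theta^{i/2}$, Markov's inequality yields
$$\mathbf P\big(\mathcal N(4^{i+1}x)>u_{i+1},\ \mathcal N(4^ix)\le u_i\big)\le\sqrt\theta .$$
Since $\mathcal N(x)\le u_0$ and $u_J<1$, summing over $i<J$ proves (ii). ∎

**Lemma 5.3** *Assume (M), (B), $m\le n^D$, and (V1) with a number $v\le A$ in place of $A$. Put $s=(\nu+3)/2>2$. There are $c_1=c_1(\nu,b)\in(0,1/2]$ and $C=C(\nu,b,A,D)$ such that, for every interval $I$, the vector $\xi=n^{-1/2}\sum_{i\in I}Z_i$ satisfies*
$$\mathbf P\Big(|\xi|_\infty>C\sqrt{v|I|L/n}+Cn^{-c_1}\Big)\le Cn^{-c_1},\qquad\max_j\mathbf E|\xi_j|^s\le C .$$

**Proof.** Choose $a$ with $1/(\nu+1)<a<1/2-b$. Use Lemma 5.2(ii) with $k=\lceil n^a\rceil$ and $z=L$. Both $\theta$ and $kAn^bL/\sqrt n$ are bounded by constant multiples of negative powers of $n$. A fixed $J$ therefore suffices, and the first bound follows.

For $y\ge1$, use Lemma 5.2(i) with $k=\lceil yn^{1/(\nu+1)}\rceil$ and $z=1+(\nu+1)\log y$. It gives $\mathbf P(|\xi_j|>Cy(1+\log y))\le Cy^{-\nu-1}$. Since $s<\nu+1$, the second bound follows. ∎

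We shall use the following blocks twice. Let $n$ be large, let $2\le r\le n^{c_1/2}$ be an integer, and put $\ell=\lceil n/r^3\rceil$. Divide $\{1,\dots,n\}$ into $r$ consecutive intervals whose lengths differ by at most one. Delete the last $\ell$ indices of each. Let $\xi^0_t$ be $n^{-1/2}$ times the sum of the $Z_i$ over what remains of the $t$-th interval.

Apply Lemma 5.3 to the $r$ blocks and the $r$ gaps. With probability at least $1-Crn^{-c_1}$,
$$\max_t|\xi_t^0|_\infty\le\delta,\qquad\Big|\frac{S_n}{\sqrt n}-\sum_t\xi_t^0\Big|_\infty\le\delta,\qquad\text{where }\delta=C_1\sqrt{L/r}\tag{1}$$
and $C_1$ does not depend on $r$. The mixing coefficients of $(\xi^0_t)$ are at most $\alpha(\ell)\le Ar^{3\nu}n^{-\nu}$.

**Proof of Theorem 3.1.** We may assume that $n$ is large and $m\le n^{2\nu}$. Replacing $Z_i$ by $(Z_i,-Z_i)$, it suffices to treat orthants $\{x\le y\}$ in $\mathbb R^{2m}$. Take $2\le r\le n^{c_2}$, where $c_2=c_2(\nu,b)>0$ is so small that
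$$n^{-c_1(1/2-1/s)}\le r^{-2},\qquad r^2\alpha(\ell)\le An^{-1/2}.\tag{2}$$

*Step 1: truncation.* Let $\xi_t$ be $\xi_t^0\mathbf 1_{\{|\xi^0_t|_\infty\le\delta\}}$ minus its mean, so that $|\xi_t|_\infty\le2\delta$. Put $W_t=\xi_1+\dots+\xi_t$ and $\Sigma_t=\operatorname{Cov}\xi_t$.

By Hölder's inequality, Lemma 5.3 and (2), each coordinate of $\xi^0_t\mathbf 1_{\{|\xi_t^0|_\infty>\delta\}}$ has $L^2$ norm at most $Cr^{-2}$. Using (1), and (V1) for the gaps, we obtain
$$\mathbf P\big(|S_n/\sqrt n-W_r|_\infty>C\delta\big)\le C/r,\qquad\max_j\|S_{nj}/\sqrt n-W_{rj}\|_2\le Cr^{-1/2}.\tag{3}$$
Covariances between coordinates of different $\xi_t$ are at most $16\delta^2\alpha(\ell)$ in absolute value. Hence (2), (3) and the Cauchy–Schwarz inequality give
$$\Big|\Sigma-\sum_t\Sigma_t\Big|_\infty\le Cr^{-1/2}.\tag{4}$$
Let $\Gamma_t\sim N(0,\Sigma_t)$ be independent. Their coordinates have variances at most $C/r$, so $\mathbf E|\Gamma_t|_\infty^3\le C\delta^3$.

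*Step 2: smoothing.* We use the smooth maximum of [5]. Let $\varepsilon=Lr^{-1/20}$ and $a=2\log(2m)/\varepsilon$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Set
$$f(x)=\chi\Big(\frac1{a\varepsilon}\log\sum_je^{a(x_j-y_j)}\Big).$$
Then $\mathbf 1_{\{x\le y\}}\le f(x)\le\mathbf 1_{\{x\le y+\varepsilon\}}$, and differentiation gives
$$\mathsf D_k:=\sup_x|\nabla^kf(x)|_1\le C\varepsilon^{-k}L^{k-1}=Cr^{k/20}/L,\qquad k=1,2,3.$$
Nazarov's inequality [6, Lemma A.1] states that, under (V2), for every $y$ and $\varepsilon>0$,
$$\mathbf P(\Gamma\le y+\varepsilon)-\mathbf P(\Gamma\le y)\le C\varepsilon\sqrt{\log(2m)}.\tag{5}$$
For centered Gaussian vectors, the usual interpolation formula gives
$$|\mathbf Ef(\Gamma)-\mathbf Ef(\Gamma')|\le\tfrac12\mathsf D_2\,|\operatorname{Cov}\Gamma-\operatorname{Cov}\Gamma'|_\infty .\tag{6}$$
Combining (3)–(6),
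$$\Delta_n\le CL^{3/2}r^{-1/20}+\sup_y\Big|\mathbf Ef(W_r)-\mathbf Ef\Big(\sum_t\Gamma_t\Big)\Big|.\tag{7}$$

Put $f_t(x)=\mathbf Ef(x+\Gamma_{t+1}+\dots+\Gamma_r)$ and $\mathcal H_t=\nabla^2f_t(W_{t-1})$. The functions $f_t$ obey the same derivative bounds as $f$. Since $f_{t-1}(x)=\mathbf Ef_t(x+\Gamma_t)$, Taylor's formula gives
$$f_t(W_t)-f_{t-1}(W_{t-1})=\langle\nabla f_t(W_{t-1}),\xi_t\rangle+\tfrac12\langle\mathcal H_t,\xi_t\xi_t^\top-\Sigma_t\rangle+O(\mathsf D_3\delta^3).\tag{8}$$
The expectations of the left sides add up to the difference in (7).

*Step 3: the linear terms.* The gradient in (8) has Euclidean norm at most $\mathsf D_1$. The centered vector $\xi_t$ has Euclidean norm at most $2\delta\sqrt{2m}$. By Lemma 5.1,
$$\sum_t|\mathbf E\langle\nabla f_t(W_{t-1}),\xi_t\rangle|\le Cr\mathsf D_1\delta\sqrt m\,\alpha(\ell)\le Cr^{3\nu+11/20}\frac{\sqrt m}{n^\nu}.\tag{9}$$
This is the term that produces the threshold.

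*Step 4: the quadratic terms.* Lemma 5.1 would cost a factor $m$ here instead of $\sqrt m$. We avoid this by averaging over many blocks while the Hessian barely moves.

Divide $\{1,\dots,r\}$ into at most $2r/g$ consecutive groups of size at most $g=\lceil r^{3/10}\rceil$. The identity $\nabla^2f_t(x)=\mathbf E\nabla^2f_{t+1}(x+\Gamma_{t+1})$ gives $|\mathcal H_{t+1}-\mathcal H_t|_1\le C\mathsf D_3\delta$. Replace each $\mathcal H_t$ by its value at the start of its group. The total error, including the remainders in (8), is at most
$$Crg\,\mathsf D_3\delta^3\le CL^{1/2}r^{-1/20}.\tag{10}$$

Within a group, apply Lemma 5.2(ii) to the arrays $\xi_t\xi_t^\top-\Sigma_t$, which have $4m^2$ entries. Take $k=1$, $z=L$ and $B=8\delta^2$. By (2), we may take $v=C\delta^4$, we have $\theta\le Cn^{-1/2}$, and a fixed $J$ suffices. On the exceptional event, use the trivial bound $8g\delta^2$. This yields
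$$\mathbf E\Big|\sum_{t\in\text{group}}(\xi_t\xi_t^\top-\Sigma_t)\Big|_\infty\le C\delta^2\big(\sqrt{gL}+L+gn^{-1/4}\big)\le C\delta^2L\sqrt g .$$
The quadratic terms with frozen Hessians therefore contribute at most
$$C(r/g)\,\mathsf D_2\,\delta^2L\sqrt g\le CLr^{-1/20}.\tag{11}$$

By (7)–(11),
$$\Delta_n\le CL^{3/2}r^{-1/20}+Cr^{3\nu+11/20}\sqrt m\,n^{-\nu}.$$
Choose $r=\lfloor\min\{n^{c_2},(n^\nu/\sqrt m)^{1/(3\nu+1)}\}\rfloor$. If $r<2$, the theorem is trivial for large $C$. Otherwise the last term is at most $Cr^{-9/20}$, and the theorem follows. ∎

For Theorem 3.3 we use the inverse function of $\kappa$, namely
$$\lambda_\nu(y)=\min_{i\ge0}(2^{-i}y+i\nu),\qquad y\ge0 .$$
It is increasing and concave, and
$$\lambda_\nu(y)=y\quad(y\le2\nu),\qquad\lambda_\nu(y)=\lambda_\nu(y/2)+\nu\quad(y\ge2\nu).\tag{12}$$

**Proof of Theorem 3.3, upper bound.** Fix an integer $r\ge2$. Fix $\eta>0$ smaller than the exponent $c$ of Theorem 3.1 for $b=0$. With the blocks of (1), put
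$$z_{tj}=\frac{\sqrt r\,\xi^0_{tj}}{s_j\sqrt{2L}},\qquad e_{tj}=\min(z_{tj}^2,\eta),\qquad E(y)=\Big\{j:\sum_te_{tj}\ge y\Big\}.$$
Say that $\mathcal P(y,a)$ holds if, for every $\varepsilon>0$,
$$\mathbf P\big(w(E(y))>n^{-a+\varepsilon}|w|_1\big)\to0$$
uniformly over $\mathcal S_n(m)$ and over all deterministic nonnegative weights $w$ on $\{1,\dots,m\}$.

*First, $\mathcal P(y,y)$ holds for $0<y\le\nu$.* Apply Theorem 3.1 to one coordinate of one block, and use Remark 3.1. For $0\le a\le\eta$, this gives $\mathbf P(e_{tj}\ge a)\le n^{-a+o(1)}$.

Round each $e_{tj}$ down to a multiple of $\varepsilon/r$. The event $\{j\in E(y)\}$ is then covered by a bounded number of events $\bigcap_t\{e_{tj}\ge a_t\}$, with $0\le a_t\le\eta$ and $\sum_t a_t\ge y-\varepsilon$. Each has probability at most $n^{-y+\varepsilon+o(1)}+r\alpha(\ell)$. As $\alpha(\ell)=O(n^{-\nu})$ and $\varepsilon$ is arbitrary, $\mathbf P(j\in E(y))\le n^{-y+o(1)}$. Markov's inequality proves the claim.

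*Second, $\mathcal P(y,a)$ implies $\mathcal P(2y+\eta,\ a+\min(a,\nu))$.* Define
$$A_t=\Big\{j:\sum_{t'\le t}e_{t'j}\ge y\Big\},\qquad B_t=\Big\{j:\sum_{t'>t}e_{t'j}\ge y\Big\}.$$
Both sets lie in $E(y)$. Since $e_{tj}\le\eta$, we have $E(2y+\eta)\subset\bigcup_{t<r}(A_t\cap B_t)$.

Fix $t$, normalize $|w|_1=1$, and let $u=n^{-a+\varepsilon}$. Define successively
$$V=\mathbf 1_{B_t}\mathbf 1_{\{w(B_t)\le u\}},\qquad w'_j=w_j\mathbf EV_j,\qquad U=\mathbf 1_{A_t}\mathbf 1_{\{w(A_t)\le u,\ w'(A_t)\le u|w'|_1\}}.$$
The weights $w'$ are deterministic and $|w'|_1\le u$. Apply $\mathcal P(y,a)$ to both $w$ and $w'$. With probability tending to one, $U=\mathbf 1_{A_t}$ and $V=\mathbf 1_{B_t}$. Lemma 5.1 in $\ell^2(w)$ gives
$$\mathbf E\sum_jw_jU_jV_j\le\mathbf E\sum_jw_j'U_j+10u\,\alpha(\ell)\le u^2+O(un^{-\nu}).$$
Markov's inequality and a sum over $t$ prove the claim.

Now let $y>\kappa(D)$, and fix $i$ with $2^{-i}y\le\nu$. Start from $\mathcal P(2^{-i}y,2^{-i}y)$ and apply the second claim $i$ times. By (12), $\mathcal P(y',\lambda_\nu(y))$ holds with $y'=y+2^i\eta$. Take equal weights. Since $\lambda_\nu(y)>D$, the set $E(y')$ is empty with probability tending to one.

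On that event, each $j$ has at most $y'/\eta$ indices $t$ with $z_{tj}^2>\eta$. On the event (1), all $|z_{tj}|$ are bounded by a constant independent of $r$. Applying the Cauchy–Schwarz inequality to the other indices, we get
$$\frac{\mathcal M_n}{\sqrt{2L}}\le\max_j\frac1{\sqrt r}\sum_t|z_{tj}|+\frac C{\sqrt r}\le\sqrt{y+2^i\eta}+\frac{C(1+y'/\eta)}{\sqrt r}.$$
Choose $\eta$ small and then $r$ large. As $y>\kappa(D)$ was arbitrary, the upper bound follows. ∎

The examples use the maximal correlation $\rho(\mathcal A,\mathcal B)\ge\alpha(\mathcal A,\mathcal B)$ and the Csáki–Fischer theorem (see Bradley [3, Section 5]): if the $\sigma$-fields $\mathcal A_i\vee\mathcal B_i$ are independent, then
$$\rho\Big(\bigvee_i\mathcal A_i,\bigvee_i\mathcal B_i\Big)=\sup_i\rho(\mathcal A_i,\mathcal B_i).\tag{13}$$
Let $P$ be the uniform law on words in $\{-1,1\}^n$. For a law $Q$ on words, let $\rho(Q)$ be the largest, over $1\le t<n$, of the maximal correlations between the first $t$ and the last $n-t$ letters.

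**Lemma 5.4** *Let $Q=Q_n$ be invariant under a global change of sign. Suppose that $Q\ge(1-w)P$ and $w+\rho(Q)=o(n^{-\nu})$. For large $n$, there is a stationary sequence of signs $(\zeta_i)$ with the following properties, where $S=\zeta_1+\dots+\zeta_n$.*

*(i) $\operatorname{Var}(S)/n=1+O(n^{1-\nu})$. For every $m$, the vector of $m$ independent copies of $\zeta$ belongs to $\mathcal S_n(m)$.*

*(ii) Suppose also that $Q\ge w_0Q_0$ for a probability law $Q_0$. Assume that, under $Q_0$, the sum of the word has absolute value at least $x$, and that for every $i\le n/L$ the sum of its last $i$ letters has second moment at most $K_0^2n/L$, where $K_0\ge1$. Then*
$$\mathbf P\big(|S|\ge x-8K_0\sqrt{n/L}\big)\ge cw_0/L .$$

**Proof.** Let $(\omega_i)_{i\in\mathbb Z}$ be iid Bernoulli$(1/n)$. Call $i$ a *start* if $\omega_i=1$ and $\omega_{i'}=0$ for $0<|i'-i|<n$. This has probability at least $e^{-2}/n$. The blocks $\{i+1,\dots,i+n\}$ following the starts are disjoint. Given $\omega$, fill these blocks with independent $Q$-words and all other sites with independent fair signs.

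The resulting sequence $\zeta$ is stationary and centered. Attaching a potential word and a fair sign to every site shows that $\zeta_i$ is a function of iid marks indexed by $(i-2n,i+n)$. So $\zeta$ is $3n$-dependent. The law of $(\zeta_1,\dots,\zeta_n)$ dominates $(1-w)^2P$. Hence $|\mathbf ES^2-n|\le2wn^2$, which gives the variance estimate.

We next show that $\zeta$ reveals little about $\omega$. For a function $f$ of finitely many $\zeta_i$, put $\bar f(\omega)=\mathbf E[f|\omega]$. We claim that
$$\operatorname{Var}\bar f\le Cw\operatorname{Var}f.\tag{14}$$
Obtain $\omega'$ by resampling $\omega$ on $(ln,(l+1)n]$. Let $\Lambda$ be the union of the blocks present in exactly one of the two configurations. Each configuration contributes at most three blocks, and $\Lambda\subset I_l:=((l-1)n,(l+3)n]$.

The common blocks do not meet $\Lambda$. Thus $\zeta_\Lambda$ and $\zeta_{\Lambda^c}$ are independent under either configuration, and $\zeta_{\Lambda^c}$ has the same law under both. Integrate $f$ against that law to obtain a function $\varphi(\zeta_\Lambda)$.

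The laws $P_\omega,P_{\omega'}$ of $\zeta_\Lambda$ dominate $(1-w)^3P_0$, where $P_0$ is uniform. Therefore $\int(dP_0/dP_\omega-1)^2dP_\omega\le(1-w)^{-3}-1$. The Cauchy–Schwarz inequality gives
$$|P_\omega\varphi-P_0\varphi|^2\le Cw\operatorname{Var}_{P_\omega}\varphi\le Cw\,v_l(\omega),\qquad v_l(\omega):=\operatorname{Var}\big(\mathbf E[f|\omega,\zeta_{I_l}]\,\big|\,\omega\big).$$
The same holds for $\omega'$, so $|\bar f(\omega)-\bar f(\omega')|^2\le Cw\{v_l(\omega)+v_l(\omega')\}$.

Given $\omega$, the vectors $\zeta_{I_l}$ with $l$ in one residue class modulo $5$ are independent. Orthogonality gives $\sum_lv_l(\omega)\le5\operatorname{Var}(f|\omega)$. The Efron–Stein inequality now proves (14).

Let $f$ and $g$ have unit variance and depend on finitely many $\zeta_i$, with $i\le0$ and $i\ge1$ respectively. Given $\omega$, at most one block crosses the cut. By (13) and (14),
$$|\operatorname{Cov}(f,g)|\le\mathbf E|\operatorname{Cov}(f,g|\omega)|+|\operatorname{Cov}(\bar f,\bar g)|\le\rho(Q)+Cw .$$
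By density, this bounds the maximal correlation between the whole past and the whole future. By (13), the same bound holds for $m$ independent copies. Their mixing coefficients are thus $o(n^{-\nu})$ for $k\le3n$ and zero afterwards. This proves (i).

For (ii), there is a start $i\in[0,n/L]$ with probability at least $e^{-2}/L$. Its word may be regarded as drawn from $Q_0$ with probability $w_0$. The sum $S$ equals the sum of this word, minus its last $i$ letters, plus $\zeta_1+\dots+\zeta_i$.

Given $\omega$, the signs $\zeta_1,\dots,\zeta_i$ are independent of the word, and their law dominates $1-w$ times the uniform law. By Chebyshev's inequality, both corrections are at most $4K_0\sqrt{n/L}$ in absolute value with conditional probability at least $7/8-w$. ∎

We need two elementary facts about $N$ fair signs. First, if $u\to\infty$ and $u=O(\sqrt{\log N})$, their sum lies in $[u\sqrt N,2u\sqrt N]$ with probability of order $u^{-1}e^{-u^2/2}$ [9, Section VII.6]. Second, given that their sum is $x$, the sum of any $i$ specified signs has second moment at most
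$$i+(ix/N)^2,\tag{15}$$
by the variance formula for sampling without replacement.

**Proof of Theorem 3.2.** Let $u_0=\sqrt{2\log m}$. For $u\in[u_0,u_0+1]$, let $Q_0$ be $P$ conditioned on the absolute sum lying in $[u\sqrt n,2u\sqrt n]$. By (15), $Q_0$ satisfies the conditions of Lemma 5.4(ii) with $x=u\sqrt n$ and $K_0=K_0(D)$.

Choose $u=u_0+(8K_0+1)/\sqrt L$. The conditioning event then has probability $\pi\ge c/(m\sqrt L)$. Set
$$w=L^2/m,\qquad Q=(1-w)P+wQ_0 .$$
Let $f,g$ depend on opposite sides of a cut, with $Qf=Qg=0$ and $Qf^2=Qg^2=1$. Then $Pf^2,Pg^2\le2$, and $f,g$ are independent under $P$. Since $Q_0\le P/\pi$,
$$|Q_0(fg)|\le2/\sqrt\pi,\qquad(1-w)|Pf|=w|Q_0f|\le w\sqrt{2/\pi}.$$
Now $Q(fg)=(1-w)\,Pf\,Pg+wQ_0(fg)$, so
$$\rho(Q)\le4w/\sqrt\pi\le CL^{9/4}m^{-1/2}=o(n^{-\nu}).$$

Take $m$ independent copies of the sequence in Lemma 5.4, with $w_0=w$. Each absolute standardized sum exceeds $u_0$ with probability at least $cL/m$. Hence $\mathbf P(\mathcal M_n\le u_0)\le e^{-cL}\to0$. For the Gaussian vector, a union bound gives $\mathbf P(\max_j|\Gamma_j|/s_j>u_0)\le C/u_0\to0$. Thus $\Delta_n\to1$. ∎

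**Proof of Theorem 3.3, lower bound.** If $D\le2\nu$, then $\kappa(D)=D$ and independent fair signs suffice. Let $D>2\nu$ and $y<\kappa(D)$. Choose $y_1>y$ and $\nu'>\nu$ such that $y_1>2\nu'$ and $\lambda_{\nu'}(y_1)<D$. Write $\lambda=\lambda_{\nu'}$. Fix $r$ so large that $a:=y_1/r<\nu'-\nu$.

Cut a word into $r$ consecutive pieces whose lengths differ by at most one, and put $x=\sqrt{2y_1nL}$. For $\tau\subset\{1,\dots,r\}$ and a sign $\sigma$, let $P_\tau^\sigma$ be $P$ conditioned so that $\sigma$ times the sum of each piece in $\tau$ lies in $[x/r,2x/r]$. The condition on one piece has probability $n^{-a+o(1)}$.

Call an interval $\tau$ *long* if $a|\tau|>2\nu'$. Define
$$Q=(1-w)P+\widetilde Q,\qquad\widetilde Q=\sum_{\tau\text{ long}}\ \sum_{\sigma=\pm}n^{-\lambda(a|\tau|)}P_\tau^\sigma ,$$
where $w=O(n^{-2\nu'})$ is the mass of $\widetilde Q$. The purpose of these weights is to hide each long excursion among much more frequent shorter ones. For every interval $\tau$, including the empty one,
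$$P^\sigma_\tau\le n^{\lambda(a|\tau|)+o(1)}Q.\tag{16}$$
For long intervals this follows from the definition of $Q$. For the others it follows from $P_\tau^\sigma\le n^{a|\tau|+o(1)}P$ and (12).

Consider a cut inside, or at the end of, piece $t$. Let $f,g$ depend on its two sides, with $Qf^2,Qg^2\le1$. For a long $\tau$, let $\tau_1,\tau_2$ be its parts strictly before and after $t$. Dropping the condition on piece $t$ gives $P^\sigma_\tau\le n^{a+o(1)}P^\sigma_{\tau_1\cup\tau_2}$. Under the latter law, the two sides are independent. By (16), the concavity and monotonicity of $\lambda$, and (12),
$$\begin{aligned}P_\tau^\sigma|fg|&\le n^{a+o(1)}\,P^\sigma_{\tau_1}|f|\;P_{\tau_2}^\sigma|g|\\&\le n^{a+\{\lambda(a|\tau_1|)+\lambda(a|\tau_2|)\}/2+o(1)}\\&\le n^{a+\lambda(a|\tau|)-\nu'+o(1)}.\end{aligned}$$
Summing over $\tau$ and $\sigma$ gives $\widetilde Q|fg|\le n^{a-\nu'+o(1)}=o(n^{-\nu})$, uniformly in $f$, $g$ and the cut.

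If $Qf=0$, the case $g=1$ gives $(1-w)|Pf|=|\widetilde Qf|=o(n^{-\nu})$. Since $|Pg|\le\sqrt2$ and $Q(fg)=(1-w)\,Pf\,Pg+\widetilde Q(fg)$, we conclude that $\rho(Q)=o(n^{-\nu})$.

Apply Lemma 5.4 with $Q_0=P^+_{\{1,\dots,r\}}$ and $w_0=n^{-\lambda(y_1)}$. By (15) for the last piece, $K_0$ can be taken constant. Each of the $m$ independent absolute standardized sums exceeds $\sqrt{2yL}$ with probability at least $cn^{-\lambda(y_1)}/L$. Since $\lambda(y_1)<D$, at least one does so with probability tending to one. ∎

**Proof of Corollary 4.1.** The independent sample also satisfies the assumptions, so what follows applies to both samples. Write $\approx$ for equality up to a uniform $O_{\mathbf P}(n^{-c})$ term, for some $c>0$.

*The weights.* Let $G^*$ and $G_n^*$ be the df and empirical df of the $T_i$. Lemma 5.3, applied to indicators on a quantile grid, shows that the empirical df's of the $T_i$ and the $Y_i$ have uniform error $O_{\mathbf P}(\sqrt{L/n})$. The same then holds for $\mathcal C_n-\mathcal C$, where $\mathcal C=G(1-F)/\mu$.

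By (T), $\mathcal C$ is bounded away from zero on $[a_F,b_G]$, and $1/\mathcal C$ has bounded variation there. On this interval,
$$-\log G_n(y)=\int_{(y,b_G]}\frac{dG_n^*}{\mathcal C_n}+O_{\mathbf P}(1/n),\qquad-\log G(y)=\int_{(y,b_G]}\frac{dG^*}{\mathcal C}.$$
Both $G_n$ and $G$ equal one beyond $b_G$. Integration by parts gives
$$\sup_{y\ge a_F}|G_n(y)-G(y)|=O_{\mathbf P}(\sqrt{L/n}).\tag{17}$$

*The score process.* For $x\in\Omega$ and $|y-q^l(x)|\le1$, put
$$\psi_i(l,x,y)=\frac{\mu}{\sqrt h\,G(Y_i)}K\Big(\frac{x-X_i^l}h\Big)\Big\{H\Big(\frac{y-Y_i}h\Big)-p\Big\},\qquad\mathbb U_n=\frac1{\sqrt n}\sum_i(\psi_i-\mathbf E\psi_i).$$
We have $|\psi_i|\le Ch^{-1/2}\mathbf 1_{\{|X_i^l-x|\le Ch\}}$. So (B) holds with $b=\gamma/2$, which is admissible by (H). By (D2) and (M), the absolute covariances of any two such scores, summed over all nonzero lags, are at most
$$C\sum_{k\ge1}\min(h,\ h^{-1}k^{-\nu})\le Ch^{1-2/\nu}.\tag{18}$$

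The scores are Hölder continuous in $(x,y)$, with constants polynomial in $n$. All suprema therefore reduce, up to an error $O(1/n)$, to grids of polynomial size. Lemma 5.3 allows any polynomial size, and gives $\sup|\mathbb U_n|=O_{\mathbf P}(\sqrt L)$.

Fix $0<\eta<(1-\gamma)/2$ with $D+\gamma+\eta<2\nu$. If $|x-x'|\le hn^{-\eta}$ and $|y-y'|\le n^{-\eta}$, the increment of $\psi_i$ has variance at most $C(n^{-2\beta\eta}+n^{-\eta})$. By (18) and Lemma 5.3, uniformly over such pairs,
$$\mathbb U_n(l,x,y)\approx\mathbb U_n(l,x',y').\tag{19}$$

*Linearization.* Lemma 5.3 also gives $(nh)^{-1}\sum_iK((x-X_i^l)/h)=O_{\mathbf P}(1)$ uniformly. By (17), replacing $G$ by $G_n$ changes $n^{-1/2}\sum_i\psi_i$ by $O_{\mathbf P}(\sqrt{hL})$. The modified sum is nondecreasing in $y$ and has the sign of $F_n^l(y|x)-p$.

Write $g_l(x)=f_l(x,q^l(x))$. By (K) and (D1),
$$\sqrt n\,\mathbf E\psi_1=\sqrt{nh}\,\Big\{g_l(x)(y-q^l(x))+O\big((y-q^l(x))^2+h^2\big)\Big\}.$$
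Take $y=q^l(x)+z/\sqrt{nh}$ with $|z|\le L$. By (19) and $\gamma>1/5$, the modified sum is $\approx\mathbb U_n(l,x,q^l(x))+g_l(x)z$. Monotonicity gives
$$\sqrt{nh}\,\{q_n^l(x)-q^l(x)\}\approx-\mathbb U_n(l,x,q^l(x))/g_l(x).$$

*Gaussian approximation.* By (D1) and the implicit function theorem, $q^l$ and $g_l$ are uniformly Lipschitz on $\Omega$. By (19), we may restrict $x$ to a grid of mesh $hn^{-\eta}$. Thus $\mathcal D_n\approx|S_n|_\infty/\sqrt n$, where the coordinates of $Z_i$ are the centered scores $\psi_i(l,x,q^l(x))/g_l(x)$. Their number is $m\le Cn^{D+\gamma+\eta}$.

These coordinates have variances bounded above and away from zero. For the lower bound, $f_l$ is bounded below on a fixed neighbourhood of $(x,q^l(x))$, the factor in braces in $\psi_i$ equals $-p$ when $Y_i>q^l(x)+Ch$, and $(\mathbf E\psi_i)^2=O(h)$. Together with (18), this gives (V1), (V2) and
$$|\Sigma-\operatorname{Cov}Z_1|_\infty\le Ch^{1-2/\nu}.$$

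Theorem 3.1 now applies to both samples. The two Gaussian covariance matrices differ entrywise by $O(n^{-c})$. By (5) and (6), with $\varepsilon$ a small negative power of $n$, their rectangle probabilities differ by $o(1)$ uniformly. Finally, (5) absorbs the $O_{\mathbf P}(n^{-c})$ remainders. ∎
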